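\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pfs}{\mathsf{P}_{\mathsf{FS}}}
\newcommand{\Vfs}{\mathsf{V}_{\mathsf{FS}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}

\title{A Short Proof that Statistical Algorithms\\ Have Publicly-Verifiable Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ngo and Kim \cite{NK26} showed that the outcome of an adaptive Statistical Query (SQ) computation can be certified without interaction. For $k$ queries, the prover uses $\tilde O(\sqrt k)$ samples and a verifier uses $O(\log k)$. Their proof passes through a canonical interactive protocol, the state-restoration analysis of the Fiat--Shamir transformation, and Blanc's theorem on subsampling.

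We give a short, self-contained proof of their theorem in its general form, matching every bound. Soundness follows by induction on a cheating prover's first hash query, and the binomial loss comes from Pascal's rule. The prover's sample bound follows by exchanging one sample for a fresh one. Beyond elementary probability, we use only the inequalities of Jensen and Hoeffding.
\end{abstract}

\section{Introduction}

Someone who downloads a trained model would like evidence that it suits their own data, and would like to check that evidence with far less data than training took. Goldwasser, Rothblum, Shafer, and Yehudayoff \cite{GRSY21} studied this problem using interactive proofs. Ngo and Kim \cite{NK26} removed the interaction with their \emph{publicly-verifiable Certificates of Statistical Validity} (pvCSVs). A learner posts a hypothesis and a certificate once, and each reader tests the pair against the reader's own distribution.

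Their construction for SQ algorithms \cite{Kea98} is easy to describe. The certificate lists the answers to the algorithm's queries. The verifier reruns the algorithm on these answers and then tests them all in one batch. Any coins the algorithm needs come from hashing the transcript so far. The analysis is much longer than this description, and it imports its two hardest steps from other works.

\paragraph{This Work.}
We keep the construction and analyze it directly, including the two imported steps.

\subsection{Our Contributions}

The main theorem of \cite[Section~4.3]{NK26} applies to any SQ protocol whose verifier reveals its coins, as it draws them, to both the prover and the SQ oracle. Each draw of coins begins an \emph{epoch}.

\begin{result}[Informal]\label{res:main}
Suppose such a protocol has error $\gamma$ and $\ell$ epochs, and its parties make $k$ adaptive queries of tolerance $\tau$. Then it yields a pvCSV in the Random Oracle Model with the following guarantees, up to a small constant probability of sampling failure.
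\begin{itemize}
\item The soundness error against $t$ hash queries is at most $\binom{t+\ell-1}{\ell-1}\gamma$.
\item The honest prover uses $\tilde O(\sqrt k/\tau^2)$ samples, and the verifier uses $O(\log(k)/\tau^2)$.
\item The certificate consists of the original prover's messages and $O(k\log(1/\tau))$ further bits.
\end{itemize}
\end{result}

The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:samples}. The theorems of \cite{NK26} on deterministic and randomized algorithms are special cases (Corollary~\ref{cor:algorithms}). The soundness error stated in \cite{NK26} is $\binom{t+\ell}{\ell}\gamma$. Our small gain comes only from noticing that the prover has nothing to say before the first coins are drawn.

\subsection{Technical Overview and Discussion of Results}

\paragraph{Soundness from the First Query.}
The verifier's batch test forces a cheating prover to use accurate answers. What remains is a game in which the prover picks the replies to the verifier and chance picks the coins. By the soundness of the original protocol, this game has value at most $\gamma$.

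Now let the coins be hash values, and look at the prover's first hash query. It names some opening move $u$. If the certificate opens with $u$, then the prover chose that move before seeing any hash value, and it faces a game with one round fewer. If the certificate opens differently, then the query was wasted, and the prover faces the same game with one query fewer. For $d$ rounds and $t$ queries, the loss therefore obeys
\[
L(t,d)\le L(t,d-1)+L(t-1,d),
\]
which gives $\binom{t+d}{d}$. Repeated and out-of-order queries need no special treatment. There is no intermediate protocol to analyze, no state-restoration game, and no reduction that guesses queries or programs the hash function.

\paragraph{Samples from One Exchange.}
The honest prover answers queries with empirical means plus Gaussian noise. We condition on the event that some answer is inaccurate, and exchange one sample for a fresh one. This bounds the conditional mean of the error by those of the noise and of a log-likelihood ratio. Both have Gaussian tails, so the event must be rare. This calculation replaces the use of \cite{Bla23}, whose proof goes through a stability notion, a mutual information bound, and a direct product theorem.

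\subsection{Related Works}

\paragraph{Proof Systems for Learning.}
The model, the theorem, and the construction are due to Ngo and Kim \cite{NK26}. So is the idea of splitting a cheating strategy into a prover and an accurate oracle, which we use to bound the value of the game. Interactive verification of SQ algorithms was studied earlier by Mutreja and Shafer \cite{MS23}.

\paragraph{The Fiat--Shamir Transformation.}
Replacing coins by hash values goes back to \cite{FS86}, and the Random Oracle Model to \cite{BR93}. The view of a public-coin protocol as a game against chance is that of Babai \cite{Bab85}. The bound in Lemma~\ref{lem:game} is known: \cite{NK26} obtain it from Lemma~13.2.7 and Theorem~14.3.1 of Chiesa and Yogev \cite{CY24}, which use the state-restoration framework of \cite{BCS16}. A loss exponential in the number of rounds is unavoidable for general protocols; see \cite{AFK22}. Our recursion has the same shape as the familiar one for the Sauer--Shelah lemma. We know of no earlier use of it for Fiat--Shamir soundness.

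\paragraph{Adaptive Data Analysis.}
Answering adaptive queries with added noise originates with Dwork et al.\ \cite{DFH15}. The rate in Lemma~\ref{lem:adaptive} is the one that \cite{NK26} take from Blanc \cite{Bla23}. In our proof, the selection of an offending query and the exchange of a sample follow Bassily et al.\ \cite{BNS16}, and the likelihood-ratio calculation is standard in concentrated differential privacy \cite{BS16}. The closest argument is that of Jung et al.\ \cite{JLN20}, who also work with events determined by the transcript. We shorten it by omitting posterior distributions and approximate differential privacy. Using Jensen's inequality in place of their Markov steps also keeps $1/\tau$ out of the logarithms. On finite domains, a more elaborate recent mechanism \cite{GLL26} needs only $\tilde O(\sqrt k/\tau+1/\tau^2)$ samples, and the honest prover could use it instead.

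\section{Preliminaries}\label{sec:prelims}

We recall the model of \cite{NK26}.

\subsection{The Statistical Query Model}

A \emph{query} is a function $q:\X\to\{0,1\}$, and we write $q(\D)=\E_{x\sim\D}[q(x)]$. An answer $a$ is \emph{$\tau$-accurate} for $\D$ if $|a-q(\D)|\le\tau$. A \emph{$\tau$-accurate SQ oracle} is a stateful algorithm whose answers lie in $[0,1]$ and are always $\tau$-accurate. Tolerances lie in $(0,1]$. An algorithm has \emph{query complexity $(k,B)$} if it asks at most $B$ queries in at most $k$ adaptive batches. All resource bounds are worst-case over runs with accurate oracles. A \emph{learning goal} $\G$ assigns to each distribution $\D$ a set $\G(\D)$ of good hypotheses.

\subsection{Proof Systems for Statistical Learning}

An \emph{SQ protocol} $(P,V)$ is a pair of interacting randomized algorithms, each with its own SQ oracle. At the end, $V$ outputs a hypothesis or rejects by outputting $\bot$. We use the word \emph{reply} for anything $V$ receives, whether an answer from its oracle or a message from the prover.

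The verifier has \emph{epoch complexity $\ell\ge1$} if its run divides into at most $\ell$ epochs, numbered $0,\dots,\ell-1$, such that it draws fresh uniform coins $r_i\in\{0,1\}^m$ at the start of epoch $i$ and is otherwise deterministic. (An epoch that needs fewer than $m$ coins ignores the rest.) The protocol is \emph{mixed-message} if the first message of epoch $i$ comes from $V$ and contains $r_i$. The verifier may send other messages too, and may keep its queries private. A \emph{public-state} oracle receives $r_0,\dots,r_i$ along with each query of epoch $i$.

\begin{definition}[Verification]\label{def:verify}
The protocol $(P,V)$ \emph{$(\tau_P,\tau_V,\gamma)$-verifies $\G$ with public verifier state} if the following hold for every $\D$, every $\tau_P$-accurate oracle for $P$, and every $\tau_V$-accurate public-state oracle for $V$.
\begin{itemize}
\item \emph{Completeness:} with the prover $P$, the output lies in $\G(\D)$ with probability at least $1-\gamma$.
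\item \emph{Soundness:} with any prover, the output lies outside $\G(\D)\cup\{\bot\}$ with probability at most $\gamma$.
\end{itemize}
\end{definition}

In the \emph{Random Oracle Model} (ROM), the parties share a uniformly random function $f:\{0,1\}^*\to\{0,1\}^m$, drawn independently of the SQ oracles. We apply $f$ to tuples through a fixed injective encoding.

\begin{definition}[pvCSV in the ROM]\label{def:pvcsv}
A prover with a $\tau_P$-accurate oracle for $\D_P$ publishes a pair $(h,\pi)$. A verifier with a $\tau_V$-accurate oracle for $\D_V$ then accepts or rejects. The scheme \emph{$(\tau_P,\tau_V,\gamma,\gamma')$-certifies $\G$} if the following hold for all such distributions and oracles.
\begin{itemize}
\item \emph{Completeness:} if $\D_P=\D_V$, then with probability at least $1-\gamma$ the honest pair is accepted and $h\in\G(\D_V)$.
\item \emph{Universal Soundness:} any prover making at most $t$ queries to $f$ gets a pair with $h\notin\G(\D_V)$ accepted with probability at most $\gamma'(t)$.
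\end{itemize}
\end{definition}

In both definitions, a cheating prover may use unbounded time, may know the verifier's distribution, and may call the verifier's SQ oracle. We count costs as \cite{NK26} do. An evaluation of $f$ takes one step, the honest prover's $\tau$-accurate oracle returns numbers of $O(\log(1/\tau))$ bits, and the size of a list of messages is the sum of their lengths.

\section{Games with Hashed Coins}\label{sec:game}

Fix a countable nonempty set of \emph{moves}. A \emph{$d$-round game} is a set $W$ of sequences $(w_0,r_1,w_1,\dots,r_d,w_d)$, where each $w_i$ is a move and each $r_i\in\{0,1\}^m$. Its \emph{value} is
\[
\val(W)=\max_{w_0}\,\E_{r_1}\,\max_{w_1}\cdots\E_{r_d}\,\max_{w_d}\ \mathbf 1\big[(w_0,r_1,w_1,\dots,r_d,w_d)\in W\big],
\]
where the $r_i$ are uniform. The maxima are attained, since every quantity involved is a multiple of $2^{-md}$ in $[0,1]$.

Let $f$ map nonempty tuples of moves to $\{0,1\}^m$. A tuple $(w_0,\dots,w_d)$ \emph{wins $W$ under $f$} if inserting the coins $r_i=f(w_0,\dots,w_{i-1})$ gives a sequence in $W$.

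\begin{lemma}\label{lem:game}
Let $W$ be a $d$-round game, and let $A$ be a computationally unbounded algorithm that makes at most $t$ queries to a uniformly random $f$. The output of $A$ wins $W$ under $f$ with probability at most $\binom{t+d}{d}\val(W)$.
\end{lemma}

\begin{proof}
We induct on $t+d$. By averaging, we may take $A$ to be deterministic. If $d=0$, then either $W$ is empty or $\val(W)=1$. If $A$ makes no query, then its output is fixed and the coins $r_i$ are independent and uniform, so it wins with probability at most $\val(W)$.

Otherwise $t,d\ge1$. Let $u$ be the first entry of the first query of $A$. This move does not depend on $f$. We split the event that $A$ wins according to the first entry $w_0$ of its output.

\emph{Wins with $w_0=u$:}~~Condition on $r=f(u)$ and on the values of $f$ at all tuples that do not begin with $u$. What remains is the uniformly random function $g(z)=f(u,z)$ on nonempty tuples $z$, to which $A$ makes at most $t$ queries. If $A$ wins with $w_0=u$, then $(w_1,\dots,w_d)$ wins the $(d-1)$-round game $W_{u,r}=\{p:(u,r,p)\in W\}$ under $g$. By induction and averaging, these wins have probability at most
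\[
\binom{t+d-1}{d-1}\E_r\big[\val(W_{u,r})\big]\le\binom{t+d-1}{d-1}\val(W).
\]

\emph{Wins with $w_0\ne u$:}~~Condition instead on the values of $f$ at all tuples that begin with $u$, and hardwire them into $A$. This eliminates the first query, leaving at most $t-1$. The new algorithm never queries those tuples, and the coins for an output with $w_0\ne u$ do not involve them. So its probability of winning with $w_0\ne u$ is the same as under an entirely fresh $f$. By induction, this is at most $\binom{t+d-1}{d}\val(W)$.

By Pascal's rule, the two bounds sum to $\binom{t+d}{d}\val(W)$.
\end{proof}

\section{A pvCSV for Every Mixed-Message SQ Protocol}\label{sec:main}

Fix a mixed-message SQ protocol $(P,V)$ that $(\tau_P,\tau_V,\gamma)$-verifies $\G$ with public verifier state. Let $V$ have epoch complexity $\ell$, query complexity $(k_V,B_V)$, and running time $T_V$. Let $P$ have query complexity $(k_P,B_P)$ and running time $T_P$, and let it send at most $c_P$ bits. Set
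\[
\tau_P'=\min\{\tau_P,\tau_V/3\},\qquad \tau_V'=\tau_V/3.
\]

A run of $V$ is determined by its coins and its replies. From now on, a \emph{move} is a finite list of replies, each written as a binary string. To \emph{replay} a sequence $(r_0,w_0,\dots,r_{\ell-1},w_{\ell-1})$, run $V$, giving it in epoch $i$ the coins $r_i$ and the successive entries of $w_i$ as replies. The replay outputs $\bot$ if a reply is missing or ill-formed, or if $V$ exceeds $\ell$ epochs, $B_V$ queries, or $T_V$ steps. Otherwise it outputs whatever $V$ does.

\begin{protocol}[The construction of \cite{NK26}, stated directly]\label{prot:main}
A certificate is a tuple of moves $\pi=(w_0,\dots,w_{\ell-1})$. When epoch $i$ begins, both parties compute its coins as
\[
r_i=f(w_0,\dots,w_{i-1}).
\]
In particular, $r_0$ is the hash of the empty tuple.

\smallskip\noindent\textbf{Prover $\Pfs$}, with a $\tau_P'$-accurate oracle:
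\begin{enumerate}
\item Simulate $(P,V)$ with these coins for $V$, giving each party its own copy of the oracle.\footnote{In \cite{NK26} one copy serves both parties, which treats the completeness of $(P,V)$ as holding even when its two oracles share state. Under that reading, our proof works unchanged with one copy.} Let $w_i$ list the replies that $V$ receives in epoch $i$, and leave it empty if that epoch is not reached.
\item Publish $\pi$ and the output $h$ of $V$.
\end{enumerate}
\textbf{Verifier $\Vfs$}, with a $\tau_V'$-accurate oracle:
\begin{enumerate}
\item Replay $(r_0,w_0,\dots,r_{\ell-1},w_{\ell-1})$. Reject unless $\pi$ is well-formed and the output is $h\ne\bot$.
\item Send the queries $q_j$ made in the replay to the oracle in one batch. Accept if and only if each response is within $2\tau_V/3$ of the answer $a_j$ used in the replay.
\end{enumerate}
\end{protocol}

\begin{theorem}[Formal Statement of Theorem~\ref{res:main}]\label{thm:main}
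Protocol~\ref{prot:main} has the following properties.
\begin{enumerate}
\item[(a)] It $(\tau_P',\tau_V',\gamma,\gamma')$-certifies $\G$ in the ROM, where $\gamma'(t)=\binom{t+\ell-1}{\ell-1}\gamma\le\binom{t+\ell}{\ell}\gamma$.
\item[(b)] $\Vfs$ has query complexity $(1,B_V)$, and $\Pfs$ has query complexity $(k_P+k_V,B_P+B_V)$.
\item[(c)] $\Vfs$ runs in time $O(T_V)$, and $\Pfs$ runs in time $O(T_P+T_V)$.
\item[(d)] The certificate has size $O(B_V\log(1/\tau_P'))+c_P$.
\end{enumerate}
\end{theorem}

\begin{proof}
The prover runs $P$ and $V$ once. The verifier runs $V$ once and asks one batch of at most $B_V$ queries. The certificate holds at most $B_V$ answers, together with the messages of $P$. This gives (b), (c), and (d). For (a), write $\D=\D_V$.

\emph{Completeness:}~~Let $\D_P=\D$. The prover evaluates $f$ at tuples of different lengths, so each $r_i$ is uniform and independent of everything before it. Its simulation is therefore an honest run of $(P,V)$ with accurate oracles, and $h\in\G(\D)$ with probability at least $1-\gamma$. The replay reproduces this run. Each $a_j$ and the corresponding response of the verifier's oracle are both within $\tau_V/3$ of $q_j(\D)$, so the batch test passes.

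\emph{Universal Soundness:}~~Call a sequence $(r_0,w_0,\dots,r_{\ell-1},w_{\ell-1})$ \emph{bad} if its replay uses only answers that are $\tau_V$-accurate for $\D$, yet has output outside $\G(\D)\cup\{\bot\}$. Let $W_{r_0}=\{p:(r_0,p)\text{ is bad}\}$, which is an $(\ell-1)$-round game.

If the batch test passes, then $|a_j-q_j(\D)|\le 2\tau_V/3+\tau_V/3=\tau_V$ for every $j$. So if $\Vfs$ accepts some $h\notin\G(\D)$, then $\pi$ wins $W_{r_0}$ under $f$. Condition on the values of $f$ at all strings that do not encode a nonempty tuple of moves; this fixes $r_0$. A cheating prover, together with the SQ oracle it calls, is then a $t$-query algorithm as in Lemma~\ref{lem:game}. Hence it succeeds with probability at most
\[
\binom{t+\ell-1}{\ell-1}\,v,\qquad\text{where } v=\E_{r_0}\big[\val(W_{r_0})\big].
\]

It remains to show that $v\le\gamma$. Choosing maximizers in the definition of the value gives moves $w_i=w_i(r_0,\dots,r_i)$ that form a bad sequence with probability $v$ over uniform coins. We play these moves against the interactive verifier $V$. In epoch $i$, both the prover and the public-state oracle know $r_0,\dots,r_i$, so each can compute the replay through the end of that epoch. Let the prover send the messages in $w_i$, and let the oracle give the answers in $w_i$. The prover fills in any missing message arbitrarily, and the oracle replaces any missing or inaccurate answer by an accurate one. This oracle is always $\tau_V$-accurate. When the sequence is bad, no replacement occurs, so $V$ follows the replay and its output lies outside $\G(\D)\cup\{\bot\}$. The soundness of $(P,V)$ now gives $v\le\gamma$.
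\end{proof}

\paragraph{Remark.}
The Fiat--Shamir protocol in \cite{NK26} lets the prover send a message before the first coins and includes it in every hash. Treating that message as an extra opening move gives an $\ell$-round game of the same value $v$. For that variant, Lemma~\ref{lem:game} gives exactly their bound $\binom{t+\ell}{\ell}\gamma$.

\section{Sample-Based Implementation}\label{sec:samples}

Theorem~\ref{thm:main} is stated for ideal oracles. To obtain the sample bounds, we first implement the prover's oracle.

\begin{lemma}\label{lem:adaptive}
Let $k\ge1$ and $\tau,\delta\in(0,1/2]$. There is a mechanism that takes
\[
n=\left\lceil 72\sqrt{k\ln(2k/\delta)\ln(2/\delta)}\,\big/\,\tau^2\right\rceil
\]
independent samples from any $\D$ and answers $k$ adaptively chosen queries with numbers of $O(\log(1/\tau))$ bits. With probability at least $1-\delta$, all its answers are $\tau$-accurate.
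\end{lemma}

\begin{proof}
Set
\[
\alpha=\sqrt{2\ln(2k/\delta)},\qquad \beta=\sqrt{2\ln(2/\delta)},\qquad \sigma=\frac{\tau}{6\alpha},\qquad s=\frac{\sqrt k}{n\sigma}\le\frac{\tau}{6\beta}.
\]
For the sample $S=(x_1,\dots,x_n)$, write $q(S)=\frac1n\sum_i q(x_i)$. On query $q_j$, the mechanism computes $a_j=q_j(S)+\sigma Z_j$, where $Z_j$ is a fresh standard Gaussian. It releases $a_j$ clipped to $[0,1]$ and rounded to within $\tau/2$. Fix the coins of the party asking the queries, so that $q_j$ is a function of $a_1,\dots,a_{j-1}$.

Let $F$ be the event that $|a_j-q_j(\D)|>\tau/2$ for some $j$. It suffices to show $\Pr[F]\le\delta$, so suppose that $\Pr[F]>\delta$. On $F$, take the first such $j$, and let $q=q_j$ if $a_j$ is too large and $q=1-q_j$ if it is too small. Then $\tau/2<\sigma|Z_j|+q(S)-q(\D)$. Both $F$ and $q$ are determined by $a=(a_1,\dots,a_k)$, and the mechanism treats the samples symmetrically. So, with a fresh sample $y\sim\D$,
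\begin{equation}\label{eq:split}
\tau/2<\sigma\E\big[\max\nolimits_j|Z_j|\ \big|\ F\big]+\E\big[q(x_1)-q(y)\ \big|\ F\big].
\end{equation}

\emph{The exchange:}~~Let $S'=(y,x_2,\dots,x_n)$ and $c_j=(q_j(x_1)-q_j(y))/(n\sigma)$. The density of $a$ given $S$ is $\rho(a\mid S)=(2\pi\sigma^2)^{-k/2}\prod_j e^{-(a_j-q_j(S))^2/(2\sigma^2)}$. Since $a_j-q_j(S')=\sigma(Z_j+c_j)$, we have
\[
\Lambda:=\ln\frac{\rho(a\mid S)}{\rho(a\mid S')}=N+\frac12\sum_j c_j^2,\qquad\text{where } N=\sum_j c_jZ_j.
\]
Exchanging the names of $x_1$ and $y$ gives
\[
\E[q(y)\mathbf 1_F]=\E_{S,y}\int_F q(x_1)\,\rho(a\mid S')\,da=\E\big[e^{-\Lambda}q(x_1)\mathbf 1_F\big].
\]
So the last term of \eqref{eq:split} equals $\E[(1-e^{-\Lambda})q(x_1)\mid F]$. Since $|c_j|\le1/(n\sigma)$, we have $1-e^{-\Lambda}\le\Lambda\le|N|+s^2/2$. That term is therefore at most $\E[\,|N|\mid F\,]+s^2/2$.

\emph{The tails:}~~Suppose a random variable $X$ satisfies $\E[e^{\lambda X}]\le Ke^{\lambda^2/2}$ for all $\lambda>0$. Jensen's inequality, with $\lambda=\sqrt{2\ln(K/\delta)}$, gives
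\[
\E[X\mid F]\le\frac1\lambda\ln\frac{\E[e^{\lambda X}]}{\Pr[F]}\le\frac\lambda2+\frac{\ln(K/\delta)}{\lambda}=\sqrt{2\ln(K/\delta)}.
\]
This applies to $X=\max_j|Z_j|$ with $K=2k$. It also applies to $X=|N|/s$ with $K=2$. Indeed, $c_j$ is determined by $S,y,Z_1,\dots,Z_{j-1}$, so integrating out $Z_k,\dots,Z_1$ in turn gives $\E[e^{\pm\lambda N}]\le e^{\lambda^2s^2/2}$. Now \eqref{eq:split} yields
\[
\tau/2<\sigma\alpha+s\beta+s^2/2\le\tau/6+\tau/6+\tau^2/72,
\]
a contradiction.
\end{proof}

\begin{corollary}[Sample Complexity]\label{cor:samples}
Let $\delta\in(0,1/2]$ and $k=B_P+B_V$. The prover and verifier of Protocol~\ref{prot:main} can be implemented from
\[
m_P=O\left(\frac{\sqrt{k\log(k/\delta)\log(1/\delta)}}{\tau_P'^{\,2}}\right)
\qquad\text{and}\qquad
m_V=O\left(\frac{\log(B_V/\delta)}{\tau_V^2}\right)
\]
samples, respectively, where the verifier's samples are independent of $f$ and of the published pair. The completeness and soundness errors each grow by at most $\delta$.
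\end{corollary}

\begin{proof}
The prover implements each of its two oracle copies by Lemma~\ref{lem:adaptive}, on separate samples and with failure probability $\delta/3$. The verifier uses empirical means. Its queries are independent of its samples, so by Hoeffding's inequality all the means are $\tau_V/3$-accurate except with probability $2B_Ve^{-2m_V\tau_V^2/9}\le\delta/3$. Replacing each inaccurate answer by an accurate one turns these implementations into ideal oracles, to which Theorem~\ref{thm:main} applies. The replacement changes the run with probability at most $\delta$.
\end{proof}

\begin{corollary}[SQ Algorithms]\label{cor:algorithms}
Suppose an SQ algorithm makes $k$ adaptive queries in $\ell$ epochs. Suppose also that, for every $\D$ and every $\tau$-accurate public-state oracle, its output lies in $\G(\D)$ with probability at least $1-\gamma$. Then for every $\delta\in(0,1/2]$, the goal $\G$ has a pvCSV in the ROM with completeness error $\gamma+\delta$, soundness error $\binom{t+\ell-1}{\ell-1}\gamma+\delta$, and
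\[
m_P=O\left(\frac{\sqrt{k\log(k/\delta)\log(1/\delta)}}{\tau^2}\right),\qquad
m_V=O\left(\frac{\log(k/\delta)}{\tau^2}\right),\qquad
|\pi|=O\big(k\log(3/\tau)\big).
\]
If the algorithm is deterministic and always correct, then no random oracle is needed, and both errors are at most $\delta$ even against unbounded provers.
\end{corollary}

\begin{proof}
Let $V$ be the algorithm, announcing its coins to a prover $P$ that does nothing. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:samples} with $\tau_P=\tau_V=\tau$ and $B_P=c_P=0$. A deterministic algorithm has $\ell=1$ and $\gamma=0$. It ignores $r_0$, so neither party needs to evaluate $f$.
\end{proof}

\end{document}
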